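# Local universality of function-of-sums optimization for smooth tracking algorithms: a converse and a strict hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundhar Ram, Nedić and Veeravalli enlarged distributed optimization from sums to functions of sums by letting the agents track the sums. We ask whether other kinds of messages could enlarge it again. For smooth, time-invariant algorithms that rest at a correct output and reconverge linearly after small changes in the data, the answer is locally no. Suppose that a smooth function of the data of $m$ agents can be tracked in this sense, with messages of dimension $N$, on every path through the agents. The agents may have identities and any amount of memory, and the algorithm may depend on the path. We prove that, near each point of an open dense set, the function can be read from the solution of a function-of-sums problem with at most $16N$ variables and $16N$ outer functions. The original algorithm, started nearby with a small constant stepsize, then computes it under the usual assumptions on time-varying networks. We also prove that the outer functions form a strict hierarchy. For every $q$, a regression task is represented with $q+1$ outer functions and $2q$ variables, while any smooth representation by a nondegenerate interior minimizer with $q$ outer functions needs more than $(m-7q)/3$ variables.

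**Keywords:** distributed optimization; tracking; communication complexity; distributed regression

**AMS Subject Classification:** 90C30; 68Q11; 58A10

## 1. Introduction

In a large network, the agents cannot afford to forward all their data, and one wants messages whose dimension does not grow with the number of agents. Minimizing a sum of local functions is the standard task that can be solved in this way. Sundhar Ram, Nedić and Veeravalli [14] obtained a new class of tasks by applying nonlinear outer functions to several sums and tracking the value of each sum. They require convexity only of the total objective. It is natural to ask whether a cleverer summary statistic would give yet another class, and whether each additional tracked sum really enlarges the class.

Prior work has mostly designed algorithms for a given additive structure, as in aggregative optimization [11], or classified such algorithms [16]. Additive structure has been derived from communication constraints in discrete models. Anonymous finite automata compute only functions of the frequencies of their inputs [8]. Boolean functions with bounded communication under every partition of the inputs are computed over finite commutative monoids [15]. In the smooth setting, Gorman [7] derives additivity from overlapping scalar aggregates. Abelson [1] bounds the number of real messages from below by the rank of a mixed Hessian, and related bounds appear in mechanism design [9]. Abelson's bound can be far from tight for finite protocols [12]. To our knowledge, no converse was known for many agents.

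We make two contributions. First, we prove that the class in [14] is locally universal, at generic data, among smooth time-invariant tracking algorithms (Theorem 5.6). No symmetry or additive structure is assumed of the task. Algorithms tailored to each path save, on average over the paths, at most a factor of 32 in message dimension over one algorithm that ignores the topology. The main step is a converse to the Hessian bound: small rank across a random partition forces the task to be determined by a few sums (Theorem 5.4).

Second, for smooth problems with nondegenerate interior minimizers, we show that removing one outer function can force the number of variables to grow linearly with the number of agents (Theorem 7.1). For a single sum, related dimension questions are studied in statistics as elicitation complexity [4,6,10]. Our bound applies to any number of sums.

Section 2 describes the problem and the algorithm, Section 3 the assumptions, and Section 4 the background results. Universality is proved in Section 5 and extended in Section 6. Section 7 treats regression, and Section 8 concludes.

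## 2. Problem and algorithm

The agents are indexed by $V=\{1,\dots,m\}$, with $m\ge2$. Agent $i$ holds data $y_i\in\mathbb R^{d_i}$, and $y=(y_1,\dots,y_m)$ lies in an open set $\Omega$. A *task* is a smooth map $F:\Omega\to\mathbb R^p$ whose value all agents should learn. Smooth means $C^\infty$ throughout.

With the data displayed, the problem of [14, Section 6.1] is

$$
\text{minimize}\quad f(x,y)=\sum_{j=1}^{\ell}g_j\big(H_j(x,y)\big)\ \text{ over }x\in X\subseteq\mathbb R^n,\qquad H(x,y)=\sum_{i=1}^m h_i(x,y_i).\tag{1}
$$

The maps $h_i=(h_{i,1},\dots,h_{i,\ell})$ and the outer functions $g_j$ are smooth.

Suppose that $f(\cdot,y^0)$ has an interior local minimizer $x^0$ with positive definite Hessian. It continues to a smooth branch $x^*(y)$. We say that (1) *represents* $F$ near $y^0$ if $F(y)=\pi(x^*(y))$ near $y^0$ for some smooth $\pi$. We take $X$ to be a small closed ball around $x^0$, on which $f$ is convex, as required in [14].

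A *root representation* is one with $\ell=n$, $g_j(t)=t^2/2$ and $H(x^0,y^0)=0$. Equivalently, $\partial_xH(x^0,y^0)$ is invertible and $x^*(y)$ solves the $n$ equations $H(x,y)=0$. By subtracting constants that sum to zero, we normalize it so that $h_i(x^0,y_i^0)=0$ for each $i$.

We use the vector form of algorithm (3) in [14], with a constant stepsize $\alpha$ and data that may change with time:

$$
\begin{aligned}
(\bar x_{i,k},\bar s_{i,k})&=\sum_{j=1}^m a_{i,j}(k+1)\,(x_{j,k},s_{j,k}),\\
x_{i,k+1}&=P_X\Big[\bar x_{i,k}-\alpha\sum_{j=1}^{\ell}g_j'\big(m[\bar s_{i,k}]_j\big)\nabla_xh_{i,j}\big(\bar x_{i,k},y_i(k+1)\big)\Big],\\
s_{i,k+1}&=\bar s_{i,k}+h_i\big(x_{i,k+1},y_i(k+1)\big)-h_i\big(x_{i,k},y_i(k)\big).
\end{aligned}\tag{2}
$$

Here $P_X$ is the Euclidean projection. Agent $i$ outputs $\pi(x_{i,k})$, and its messages have dimension $n+\ell$.

## 3. Assumptions

We first describe the algorithms with which (2) is compared. On a fixed undirected network, agent $i$ has a state $z_i$ of any finite dimension. In each slot it sends a message $\mu_{i,j}(z_i)\in\mathbb R^N$ to each neighbour $j$. It then updates its state as a function of that state, its current data and the messages received, and outputs $o_i(z_i)$. All these maps are smooth and independent of time. They may depend on the agent and on the whole network. We write the joint update as $z_{k+1}=U(z_k,y(k+1))$.

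**Definition 3.1** *The algorithm tracks $F$ at $y$ if it has a rest state $\bar z=U(\bar z,y)$ with the following properties.*

(a) *The spectral radius of $\partial_zU(\bar z,y)$ is at most 1.*

(b) *For every $\tau\ge1$ there are $\epsilon,C>0$ and $\beta\in(0,1)$ such that, whenever $\|y(k)-y\|\le\epsilon$ for all $k$ and $y(k)=y(\tau)$ for $k\ge\tau$, the run from $z_0=\bar z$ satisfies $\|o_i(z_{i,k})-F(y(\tau))\|\le C\beta^k$ for all $i$ and $k$.*

Condition (a) excludes exponential instability but allows conserved quantities, which tracking methods usually have. Time invariance is needed for message dimension to be meaningful. With a clock, the agents could relay all their data one number at a time.

**Assumption 3.2** *For each $y\in\Omega$ and each of the $m!$ orderings of the agents along a path, some algorithm tracks $F$ at $y$ on that path. For each $y$, the message dimensions of these algorithms have average at most $N$.*

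For algorithm (2), we use the network conditions of [14].

**Assumption 3.3** *The matrices $A(k)=[a_{i,j}(k)]$ are doubly stochastic with positive diagonals, and their positive entries are at least $\eta>0$. For some $Q$, the union of the graphs of any $Q$ consecutive matrices is strongly connected.*

## 4. Preliminaries

To *shrink* an open set means to replace it by a non-empty open subset. After shrinking, finitely many smooth maps have constant rank. If $\chi$ has constant rank and $d\psi$ vanishes on $\ker d\chi$, then $\psi$ is locally a smooth function of $\chi$. We also need two published results.

**Theorem 4.1** ([2, Lemma 8]) *If $P$ is a nonzero polynomial of degree at most $R$, its average order of vanishing over the points with coordinates in $\{0,1\}$ is at most $R/2$.*

**Theorem 4.2** ([3]) *A matroid on $I$ with rank function $\operatorname{rk}$ has three disjoint bases if and only if $|I\setminus J|\ge3(\operatorname{rk}I-\operatorname{rk}J)$ for all $J\subseteq I$.*

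### 4.1 Cut ranks

Introduce an auxiliary block $y_0\in\mathbb R^p$, and put

$$
\mathbf y=(y_0,y),\qquad E(\mathbf y)=y_0^{\mathrm T}F(y),\qquad E_i=\nabla_{y_i}E,\qquad M=\nabla^2E.
$$

Note that $E_0=F$. For $S\subseteq V$, let $r_S(\mathbf y)$ be the rank of the submatrix of $M$ with block rows $\{0\}\cup S$ and block columns $S^c=V\setminus S$. Let $\bar r=2^{-m}\sum_Sr_S$. For $t=(t_0,\dots,t_m)\in\mathbb R^{m+1}$, let $T$ be the block diagonal matrix with blocks $t_iI$.

**Lemma 4.3** *At every point and for every $t$, we have $\operatorname{rank}(MT-TM)\le4\bar r$.*

*Proof* Let $R$ be the largest rank as $t$ varies. Some $R\times R$ minor is a nonzero polynomial in $t$ of degree at most $R$. If $t$ is the indicator of $\{0\}\cup S$ or of its complement, then $MT-TM$ has rank $2r_S$. The minor therefore vanishes there to order at least $R-2r_S$. Theorem 4.1 gives $R-2\bar r\le R/2$. ■

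## 5. Universality of the algorithm

We first bound the cut ranks of a task that can be tracked. The argument adapts that of [1] to infinitely many rounds, using changes of the data that are invisible across a link to first order.

**Lemma 5.1** *Suppose that an algorithm with message dimension $N$ tracks $F$ at $y$ on a path. Then $r_S(y_0,y)\le2N$ for every $y_0$ and every initial segment $S$ of the path.*

*Proof* First let $S$ and $S^c$ be non-empty. Linearize the dynamics of the agents in $S$ at rest, holding the incoming message fixed. A perturbation $\xi(k)$ of their data gives

$$
\dot z_{k+1}=B_1\dot z_k+B_2\xi(k+1),\qquad \dot z_0=0,
$$

and changes the outgoing message by $B_3\dot z_k\in\mathbb R^N$.

The polynomial matrix $\Pi(\zeta)=B_3\operatorname{adj}(I-\zeta B_1)B_2$ has $N$ rows. By the Smith normal form, there is a polynomial matrix $W$ with nonzero constant determinant such that at most $N$ columns of $\Pi W$ are nonzero. Since $W(1)$ is invertible, the subspace

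$$
K_S=\{w(1):w\text{ is a polynomial vector and }\Pi w=0\}
$$

has codimension at most $N$. For $\xi=w(1)\in K_S$, define $\sum_k\xi(k)\zeta^k=\zeta w(\zeta)/(1-\zeta)$. Then $\xi(k)=\xi$ for large $k$, and $B_3\dot z_k=0$ for all $k$. Construct $K_{S^c}$ in the same way, and choose such a sequence $\xi'(k)$ for $\xi'\in K_{S^c}$.

Run the algorithm on the data $y(k)=y+(\sigma\xi(k),\sigma'\xi'(k))$. At $\sigma=\sigma'=0$, induction on $k$ shows that:

- the states in $S$ have zero $\sigma'$-derivative;
- the states in $S^c$ have zero $\sigma$-derivative;
- both messages on the connecting link have zero first derivatives.

A second induction, using the chain rule, shows that all states and messages have zero mixed derivative. Indeed, in each update or message map, all arguments have zero mixed derivative, and one of the two first derivatives vanishes for all arguments. Hence the output $o_k(\sigma,\sigma')$ of an agent in $S$ satisfies

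$$
\partial_{\sigma'}o_k(0)=0,\qquad\partial_\sigma\partial_{\sigma'}o_k(0)=0.\tag{3}
$$

We next pass to the limit. Take $\beta$ from Definition 3.1(b), and choose $\gamma>1$ with $\gamma^3\beta^{1/3}<1$. By Definition 3.1(a), in a suitable norm $\|\partial_zU\|\le\gamma$ near $(\bar z,y)$. For $\|(\sigma,\sigma')\|\le c\gamma^{-k}$, with $c$ small, the run stays in that neighbourhood up to time $k$. By induction and the chain rule, its derivatives of order $j\le3$ at time $k$ are $O(\gamma^{jk})$.

By (3), the two corresponding difference quotients of $o_k$ with step $\epsilon_k=\beta^{k/3}$ are $O(\epsilon_k\gamma^{3k})$. They differ from those of $F(y+(\sigma\xi,\sigma'\xi'))$ by $O(\beta^k/\epsilon_k^2)$. Both bounds tend to zero, so

$$
DF(y)(0,\xi')=0,\qquad D^2F(y)\big((\xi,0),(0,\xi')\big)=0.
$$

Thus the bilinear form defining $r_S$ vanishes on $(\mathbb R^p\times K_S)\times K_{S^c}$. Its rank is at most the sum of the two codimensions, which is at most $2N$.

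By symmetry, $DF(y)$ vanishes on $K_S\times K_{S^c}$. This gives $r_\emptyset=\operatorname{rank}DF\le2N$. Finally, $r_V=0$. ■

We now turn to the converse. Define the differential forms

$$
\theta_i=E_i^{\mathrm T}dy_i,\qquad\omega_i=d\theta_i,\qquad\omega^t=\sum_{i=0}^mt_i\omega_i .
$$

On tangent vectors,

$$
\omega_i(u,v)=(Mu)_i^{\mathrm T}v_i-(Mv)_i^{\mathrm T}u_i,\qquad\omega^t(u,v)=u^{\mathrm T}(MT-TM)v.
$$

Each $\omega^t$ is closed, and $\sum_i\omega_i=d(dE)=0$. We will find a few functions on whose level sets $E$ agrees to first order with a sum of local functions. The maximal rank argument in the next proof goes back to Flanders [5].

**Lemma 5.2** *Suppose that $\bar r\le r$ everywhere. Any non-empty open set $Y\subseteq\mathbb R^p\times\Omega$ can be shrunk so that there are a vector $t$ and a submersion $\chi:Y\to\mathbb R^n$, with $n\le8r$, satisfying the following.*

(a) *Each component of $\chi$ either is a component of $\nabla E$ or has its gradient in the range of $MT-TM$.*

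(b) *If $u,v\in\ker d\chi$, then $\omega^t(u,\cdot)=0$ and $\omega_i(u,v)=0$ for all $i$.*

(c) *Each map $(\chi,y_i)$ has constant rank, and $E_i$ is a smooth function of it.*

*Proof* Choose $t$ and a point of $Y$ that maximize the rank $R$ of $\omega^t$. Lemma 4.3 gives $R\le4r$. Near that point the rank is constant. The kernel $K$ of a closed 2-form of constant rank is integrable. After shrinking, we therefore have $K=\ker dw$ for a submersion $w:Y\to\mathbb R^R$. The gradients of the components of $w$ span $K^\perp$, which is the range of $MT-TM$.

We claim that $\omega_i(u,v)=0$ for $u,v\in K$. Otherwise, restrict $\omega^t+\epsilon\omega_i$ to the span of $u$, $v$ and a complement of $K$. Its determinant is $c\epsilon^2+O(\epsilon^3)$ with $c\ne0$. For small $\epsilon\neq0$ its rank is $R+2$, contradicting maximality.

Let $K_i=\{u_i:u\in K\}$, and let $c_i$ be its codimension in the $i$th block. Since $K\subseteq\prod_iK_i$, we have $\sum_ic_i\le R$. If $u\in K$ and $u_i=0$, then

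$$
(Mu)_i^{\mathrm T}v_i=\omega_i(u,v)=0\quad\text{for all }v\in K .
$$

So $dE_i(u)=(Mu)_i$ lies in $K_i^\perp$. The restriction of $dE_i$ to $\ker d(w,y_i)$ therefore has rank at most $c_i$.

After shrinking, we can select at most $c_i$ components of $E_i$ whose differentials, together with $dw$ and $dy_i$, span those of all components of $E_i$. Append the selected components to $w$, for every $i$. Shrink again, and discard appended components that are functionally dependent on the rest. The resulting submersion $\chi$ has $n\le2R$ components and satisfies $\ker d\chi\subseteq K$. This gives (a) and (b), and a last shrinking gives (c). ■

**Lemma 5.3** *In Lemma 5.2, after further shrinking, there are smooth functions $\phi_i(x,y_i)$ on open subsets of the corresponding product spaces such that*

$$
E_i(\mathbf y)=\nabla_{y_i}\phi_i(\chi(\mathbf y),y_i)\qquad\text{for }i=0,\dots,m.\tag{4}
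$$

*The gradient is taken with $x$ fixed.*

*Proof* By (c), we can split the coordinates as $y_i=(a,b)$ so that $(\chi,a)$ is a submersion and, on $Y$,

$$
b=\psi(\chi,a),\qquad E_i=\big(\kappa(\chi,a),\lambda(\chi,a)\big).
$$

On a level set $\chi=x$, the form $\theta_i$ is the pullback of $(\kappa+(\partial_a\psi)^{\mathrm T}\lambda)^{\mathrm T}da$ under the submersion $a$. By (b), this form is closed in $a$. The Poincaré lemma with parameter $x$ writes it as $d_a\varphi(x,a)$. Set

$$
\phi_i(x,a,b)=\varphi(x,a)+\lambda(x,a)^{\mathrm T}\big(b-\psi(x,a)\big).
$$

Where $b=\psi(x,a)$, its gradient in $(a,b)$ is $(\kappa,\lambda)$. ■

It remains to show that the level sets of $\chi$ are themselves cut out by sums.

**Theorem 5.4** *Suppose that $\bar r\le r$ on $\mathbb R^p\times\Omega$. Then the points near which $F$ has a root representation with $n\le8r$ form an open dense subset of $\Omega$.*

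*Proof* Openness is immediate. For density, apply Lemmas 5.2 and 5.3 in $\mathbb R^p\times\Omega_1$, where $\Omega_1\subseteq\Omega$ is any non-empty open set.

Call a smooth function $G(x,\mathbf y)=\sum_{i=0}^mG_i(x,y_i)$ a *relation* if $G(\chi(\mathbf y),\mathbf y)=0$ on $Y$. A function of $x$ alone can be absorbed into any summand.

Let $c$ be either the vector of ones or $t$. Put

$$
\Phi^c=\sum_ic_i\phi_i,\qquad Q^c(\mathbf y)=\nabla_x\Phi^c(\chi(\mathbf y),\mathbf y).
$$

By (4),

$$
\sum_ic_i\theta_i=d\big[\Phi^c(\chi(\mathbf y),\mathbf y)\big]-(Q^c)^{\mathrm T}d\chi,
\qquad\text{so}\qquad
\omega^c=-\sum_{a=1}^ndQ^c_a\wedge d\chi_a .
$$

For $u\in\ker d\chi$ we have $\omega^c(u,\cdot)=0$, for both choices of $c$. Hence $\sum_adQ_a^c(u)\,d\chi_a=0$. The forms $d\chi_a$ are independent, so $dQ^c(u)=0$. After shrinking, $Q^c=\tilde Q^c(\chi)$. Every component of

$$
\nabla_x\Phi^c(x,\mathbf y)-\tilde Q^c(x)\tag{5}
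$$

is therefore a relation.

Fix a point of $Y$, and let $\mathcal N$ be the span of the $\mathbf y$-gradients of all relations at that point. Let $B$ be the matrix with block rows $\partial_x\nabla_{y_i}\phi_i$. Let $\Lambda$ be block diagonal with blocks $\nabla^2_{y_iy_i}\phi_i$. By (5), $\mathcal N$ contains the columns of $B$ and of $TB$. Differentiating (4), and using $\Lambda T=T\Lambda$, we obtain

$$
M=\Lambda+B\,D\chi,\qquad MT-TM=B\,D\chi\,T-TB\,D\chi.\tag{6}
$$

Thus $\mathcal N$ contains the range of $MT-TM$.

Suppose next that $\chi_a=\partial E/\partial\mathbf y_l$, where the coordinate $\mathbf y_l$ belongs to block $i$. Then $\partial\phi_i/\partial\mathbf y_l-x_a$ is a relation whose $\mathbf y$-gradient is the $l$th column of $\Lambda$. By (6), $\mathcal N$ contains the $l$th column of $M$, which is $\nabla\chi_a$.

Lemma 5.2(a) now shows that $\mathcal N$ contains every $\nabla\chi_a$. We can therefore choose $n$ relations with independent $\mathbf y$-gradients. Stack them into a vector $G$. Since

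$$
\partial_{\mathbf y}G=-\partial_xG\,D\chi
$$

has rank $n$, the matrix $\partial_xG$ is invertible.

Freeze $y_0$ at its value at the chosen point, and absorb $G_0$ into $G_1$. Then $H(x,y)=G(x,y_0,y)$ has the form in (1), and its nondegenerate root is $x^*(y)=\chi(y_0,y)$. Finally, (4) with $i=0$ gives

$$
F(y)=\nabla_{y_0}\phi_0(x^*(y),y_0),
$$

which is a smooth function of $x^*(y)$. ■

The next lemma is proved in the appendix.

**Lemma 5.5** *Consider a root representation near $y^0$, and let Assumption 3.3 hold. For every sufficiently small $\alpha>0$, there are $\epsilon,C>0$ and $\beta<1$ with the following property. Suppose that the data are fixed, $\|y-y^0\|\le\epsilon$, and*

$$
\sum_is_{i,0}=\sum_ih_i(x_{i,0},y_i),\qquad\Delta:=\max_i\big(\|x_{i,0}-x^*(y)\|+\|s_{i,0}\|\big)\le\epsilon .
$$

*Then (2) satisfies $\|x_{i,k}-x^*(y)\|+\|s_{i,k}\|\le C\beta^k\Delta$ for all $i$ and $k$.*

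We can now prove the main result.

**Theorem 5.6** *Let Assumption 3.2 hold. For every $y^0$ in an open dense subset of $\Omega$, the task $F$ has a root representation near $y^0$ with $n=\ell\le16N$. This representation does not depend on the network. Under Assumption 3.3, for sufficiently small $\alpha$ and for $y$ sufficiently near $y^0$, the following hold.*

(a) *With fixed data $y$ and initial values $x_{i,0}=x^0$, $s_{i,0}=h_i(x^0,y_i)$, every output of (2) converges linearly to $F(y)$.*

(b) *If the weights are constant, (2) tracks $F$ at $y$ with message dimension $2n\le32N$.*

*Proof* A uniformly random subset of $V$ can be generated as an initial segment of a uniformly random ordering, with an independent binomial length. Lemma 5.1 therefore gives $\bar r\le2N$, and Theorem 5.4 gives the representation. Part (a) follows from Lemma 5.5 and the normalization $h_i(x^0,y_i^0)=0$.

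For (b), let each agent store the last value $c_i$ of $h_i$ in its state. The rest state is $x_i=x^*(y)$, $s_i=0$, $c_i=h_i(x^*(y),y_i)$. The quantity $\sum_i(s_i-c_i)$ is conserved, even when the data change. On the subspace where it vanishes, Lemma 5.5 applies after one step, so the restricted Jacobian has spectral radius less than 1. On the quotient, the Jacobian is the identity. This proves Definition 3.1(a).

Finitely many small changes in the data move the state only slightly and preserve the conserved quantity. Lemma 5.5, applied from time $\tau$, then gives Definition 3.1(b). ■

Conversely, any representation by (1) yields a root representation in the $n+\ell$ variables $(x,s)$, with the equations

$$
\sum_i\sum_jg_j'(s_j)\nabla_xh_{i,j}(x,y_i)=0,\qquad H(x,y)-s=0.
$$

The Schur complement of their Jacobian is the Hessian of $f$, so the Jacobian is invertible. Thus, locally and at generic data, the size $n+\ell$ of problem (1) and the message dimension needed on all paths determine each other up to constant factors.

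## 6. Extensions

### 6.1 Other networks

The proof of Lemma 5.1 uses only the number of real values that cross the cut in one slot. For example, paths can be replaced by rings in Assumption 3.2, which gives $n\le32N$.

A single ordering, however, is not enough. The task $F=\sum_{i<m}y_iy_{i+1}$ is tracked with $N=2$ on the path $1,\dots,m$. Each agent sends its datum and a partial sum forward, and the total is sent backward. If $S$ consists of the odd agents and $y_0\ne0$, then $r_S\ge\lfloor m/2\rfloor$. Lemma 5.1, applied to (2) on a path that starts with $S$, shows that every root representation has $4n\ge\lfloor m/2\rfloor$.

### 6.2 Finite protocols

Let $F$ be scalar. Suppose that, for every partition of the agents into two parties, a smooth protocol evaluates $F$ on $\Omega$ by exchanging at most $N$ real numbers in total. By Abelson's theorem [1], each mixed Hessian between the parties has rank at most $N$. Hence $r_S\le N+1$ for all $S$. Theorem 5.4 gives root representations with $n\le8(N+1)$ on an open dense set. This is a smooth, local counterpart of Szegedy's theorem [15].

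## 7. Application to distributed regression

We now show that the outer functions cannot be exchanged for a bounded number of additional variables. Fix $q\ge1$ and $m>q$. Agent $i$ holds a scalar response $y_i$ at a fixed predictor $u_i\in\mathbb R^q$. Any $q$ of the predictors are linearly independent.

The agents fit the least squares coefficient $\hat b(y)$. They then evaluate the residuals under Cauchy losses at $q$ scales:

$$
\hat\nu_c(y)=\sum_i\rho_c\big(y_i-u_i^{\mathrm T}\hat b(y)\big),\qquad\rho_c(t)=\log(c^2+t^2),\qquad c=1,\dots,q.
$$

The task is $F_q=(\hat b,\hat\nu)$. It is the root of $H^*=\sum_ih_i^*$, where

$$
h_i^*(b,\nu,y_i)=\Big(u_i(u_i^{\mathrm T}b-y_i),\ \big(\nu_c/m-\rho_c(y_i-u_i^{\mathrm T}b)\big)_{c=1}^q\Big).
$$

The Jacobian $J=\partial_{(b,\nu)}H^*$ is invertible. Its first block row is $(\Sigma,0)$, where $\Sigma=\sum_iu_iu_i^{\mathrm T}$.

**Theorem 7.1** (a) *Problem (1) represents $F_q$ near every point with $\ell=q+1$ and $n=2q$.*

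(b) *If (1) represents $F_q$ near some point with $\ell\le q$, then $n>(m-7q)/3$. This remains true if $\sum_jg_j(H_j)$ is replaced by $G(H)$ for an arbitrary smooth $G$.*

The order $m$ in (b) is correct, since minimizing $\sum_i(x_i-y_i)^2$ recovers all the data. The proof uses a lemma on saddle points. Its comparison of a gradient with estimating equations is related to Osband's principle [4].

**Lemma 7.2** *Let $w^*(y)\in\mathbb R^{n'}$ be a smooth branch of critical points of $\Phi(w,y)=\sum_i\phi_i(w,y_i)$, defined on an open set of data. Suppose that the Hessian $W=\nabla^2_{ww}\Phi$ is nonsingular along the branch, that $F_q=\pi(w^*)$ with $\pi$ smooth, and that $m\ge3n'+q$. Then, for some $y$, the range of $Dw^*(y)$ contains a $q$-dimensional subspace on which the bilinear form $W$ vanishes.*

*Proof* Put $v_i=\partial w^*/\partial y_i$. Shrink so that the rank $\operatorname{rk}I$ of $\{v_i:i\in I\}$ is constant for each $I\subseteq V$. Choose $I$ to maximize $|I|-3\operatorname{rk}I$. Then $|I|\ge m-3n'\ge q$, so the predictors indexed by $I$ span $\mathbb R^q$. By maximality and Theorem 4.2, $I$ contains three disjoint bases $I_1,I_2,I_3$.

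Freeze the data outside $I$. Locally, $w^*$ is a submersion onto a manifold $\mathcal M$ of dimension $\operatorname{rk}I$, and $(w,y_{I\setminus I_3})$ are coordinates on the remaining data. We work on a box in these coordinates. Write $b(w)$ for the first block of $\pi(w)$.

Differentiating $\nabla_w\Phi=0$ and $H^*=0$ gives

$$
\nabla_w\partial_{y_i}\phi_i=-Wv_i,\qquad\partial_{y_i}h_i^*=-J\,D\pi\,v_i .
$$

Let $\mathcal S$ be the space of pairs $(Z,\gamma)\in T_w\mathcal M\times\mathbb R^{2q}$ satisfying

$$
Z^{\mathrm T}\nabla_w\partial_{y_i}\phi_i(w,y_i)=\gamma^{\mathrm T}\partial_{y_i}h_i^*(\pi(w),y_i)\qquad\text{for all }i\in I.\tag{7}
$$

Equivalently,

$$
Z^{\mathrm T}Wv=\gamma^{\mathrm T}J\,D\pi\,v\qquad\text{for all }v\in T_w\mathcal M.\tag{8}
$$

It suffices to impose (7) on $I_1$, and it also suffices to impose it on $I_2$. Hence $\mathcal S$ depends only on $(w,y_{I_1})$, and also only on $(w,y_{I_2})$. It therefore depends only on $w$.

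Write $\gamma=(\gamma',\gamma'')\in\mathbb R^q\times\mathbb R^q$, and let $\mathcal S'\subseteq\mathcal S$ be defined by $\gamma''=0$. Counting equations in (8) gives $\dim\mathcal S\ge2q$ and $\dim\mathcal S'\ge q$. Shrink so that both dimensions are constant.

On $\mathcal S'$, the right side of (7) is $-\gamma'^{\mathrm T}u_i$, so $Z$ determines $\gamma'$. The right side of (8) is $\gamma'^{\mathrm T}\Sigma\,Db\,v$. The conclusion of the lemma thus holds in each of the following cases.

- If $\mathcal S=\mathcal S'$, take the vectors $Z$ with $\gamma=0$. They form a space of dimension at least $q$.
- If $Db\,Z=0$ throughout $\mathcal S'$, take all the vectors $Z$ arising from $\mathcal S'$.

Suppose that neither case occurs at a point $w^0$. Near $w^0$, choose a smooth section of $\mathcal S'$ whose vector field $Z_1$ satisfies $Db\,Z_1\ne0$. Also choose a smooth section $(Z_2,\gamma)$ of $\mathcal S$ with $\gamma''\ne0$. Pick $i\in I$ with $u_i^{\mathrm T}Db\,Z_1\ne0$ at $w^0$.

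One of the three bases avoids $i$, so $(w,y_i)$ ranges over an open subset of $\mathcal M\times\mathbb R$. We may therefore differentiate (7) in $t=y_i$ with $w$ fixed. Writing $\psi=\partial_t^2\phi_i$ and regarding vector fields as derivations, we get

$$
Z_1\psi=0,\qquad Z_2\psi=-\sum_{c=1}^q\gamma''_c(w)\,\rho_c''\big(t-u_i^{\mathrm T}b(w)\big).\tag{9}
$$

The first identity says that $\psi$ is invariant under the local flow of $Z_1$. Differentiating this invariance in $w$ shows that the finite-dimensional function space

$$
\{t\mapsto Z\psi(w,t):Z\in T_w\mathcal M\}
$$

is constant along the orbit through $w^0$. This space contains the second function in (9) for every $w$ on a short arc of the orbit.

The poles of $\rho_c''$ are $\pm c\sqrt{-1}$. Each of these functions is therefore rational, has at least one pole, and has all its poles on the line with real part $u_i^{\mathrm T}b(w)$. That real part is strictly monotone along the arc. The functions are thus linearly independent, which contradicts finite dimensionality. ■

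*Proof of Theorem 7.1* For (a), minimize

$$
\sum_i(y_i-u_i^{\mathrm T}b)^2+\sum_{c=1}^q\Big(\sum_i\big(\nu_c/m-\rho_c(y_i-u_i^{\mathrm T}b)\big)\Big)^2 .
$$

The unique minimizer is $F_q(y)$, and the Hessian there is positive definite.

For (b), suppose that $\ell\le q$ and $m\ge3n+7q$. Put $s^0=H(x^0,y^0)$.

First suppose that $\nabla G(s^0)=0$. The Hessian of $f$ is then $\partial_xH^{\mathrm T}\nabla^2G\,\partial_xH$, so $n\le\ell\le q$. Thus $DF_q$ has rank at most $q$ near $y^0$. Since $\hat b$ already has rank $q$, the function $\hat\nu_1$ is locally constant along any line through $y^0$ on which $\hat b$ is constant. Such a line exists because $m>q$. But $\hat\nu_1$ is analytic and unbounded on it, a contradiction.

Now suppose that $\nabla G(s^0)\ne0$. Replace $G$ by $-e^{-CG}$ with $C$ large. This preserves the minimizer and the positive definiteness of its Hessian. It also ensures that $\sigma^{\mathrm T}\nabla^2G\,\sigma<0$ near $s^0$ for some vector $\sigma$. Consider the Lagrangian

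$$
\Phi(x,s,\lambda,y)=G(s)+\lambda^{\mathrm T}\big(H(x,y)-s\big).
$$

It is a sum over the agents, with $n'=n+2\ell$ variables and critical point $w^*=(x^*,H,\nabla G(H))$. The $\ell$ constraints $H=s$ have independent gradients, and the reduced Hessian is $\nabla^2_{xx}f\succ0$. Hence $W$ has exactly $n+\ell$ positive and $\ell$ negative eigenvalues.

Since $m\ge3n'+q$, Lemma 7.2 gives a $q$-dimensional subspace of the range of $Dw^*$ on which $W$ vanishes. The $s$-rows of $W\,Dw^*=-\nabla^2_{wy}\Phi$ are zero. The vector $(0,\sigma,0)$ is therefore $W$-orthogonal to this subspace, and $W$ is negative on it. Together they span a space of dimension $q+1$ on which $W\preceq0$. This forces $\ell\ge q+1$, a contradiction. ■

The task $F_q$ has a root representation with $2q$ variables, so it is tracked with message dimension $4q$. Consequently, no version of Theorem 5.6 with $n$ bounded independently of $m$ can use $o(N)$ outer functions. In particular, minimization of a single sum is not universal.

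## 8. Discussion

Within smooth time-invariant tracking, the function-of-sums problem of [14] locally covers every task that needs only short messages on all paths, and each additional outer function enlarges the class. The assumption in [14] that only the total objective is convex fits this result, since the inner functions constructed in Theorem 5.4 need not be convex.

Several questions remain. The representation is local and is proved only on an open dense set, so it would be useful to know when local representations can be glued. We have not shown that the constant 16 is optimal. The admissible stepsize and the rate in Lemma 5.5 depend on the task and the network, and we make no claim that this rate is optimal. Finally, the proofs do not cover nonsmooth or event-triggered algorithms.

## A. Appendix

*Proof of Lemma 5.5* We use a small-gain argument as in [13]. By [14, Lemma A.1], there is $\beta_0<1$ such that the entries of any product of $k$ consecutive weight matrices are within $O(\beta_0^k)$ of $1/m$.

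Write $x^*=x^*(y)$ and $J=\partial_xH(x^*,y)$. Let $\hat x_k$ and $\hat s_k$ be the network averages, and put

$$
e_k=\|\hat x_k-x^*\|,\quad\tilde x_k=\max_i\|x_{i,k}-\hat x_k\|,\quad\tilde s_k=\max_i\|s_{i,k}-\hat s_k\|,\quad D_k=\tilde x_k+\tilde s_k.
$$

Suppose for now that the iterates remain within $\delta$ of $x^*$ and that the projection is inactive. All constants below are independent of $\alpha$ and uniform for $y$ near $y^0$.

Double stochasticity preserves the identity $m\hat s_k=\sum_ih_i(x_{i,k},y_i)$. Hence

$$
m\hat s_k=J(\hat x_k-x^*)+O(\tilde x_k+\delta e_k).
$$

The step of agent $i$ is $-\alpha m\,\partial_xh_i(\bar x_{i,k},y_i)^{\mathrm T}\bar s_{i,k}$, which is $O(\alpha(e_k+D_k))$. Averaging the steps gives

$$
\hat x_{k+1}-x^*=\Big(I-\frac\alpha mJ^{\mathrm T}J\Big)(\hat x_k-x^*)+O\big(\alpha(D_k+\delta e_k)\big).
$$

Since $J$ is invertible, we can fix $\delta$ so that, for some $c>0$ and all small $\alpha$,

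$$
e_{k+1}\le(1-2c\alpha)e_k+C\alpha D_k.\tag{A1}
$$

The recursion for $x$ is averaging with perturbations $O(\alpha(e_k+D_k))$. The recursion for $s$ is averaging with perturbations $O(\tilde x_k+\alpha(e_k+D_k))$.

Take $\alpha$ small enough that $\beta=1-c\alpha\ge(1+\beta_0)/2$. For a finite horizon $K$, write $|u|=\max_{k\le K}\beta^{-k}u_k$. Summing geometric series in the two recursions and in (A1), we obtain

$$
|\tilde x|\le C\Delta+C\alpha(|e|+|D|),\qquad
|\tilde s|\le C\Delta+C|\tilde x|+C\alpha(|e|+|D|),\qquad
|e|\le\Delta+C|D|.
$$

Thus $|D|\le C'\Delta+C'\alpha|D|$. For small $\alpha$, this gives $|e|+|D|\le C''\Delta$, uniformly in $K$.

If $\Delta$ is small enough, this bound places the next unprojected iterates within $\delta$ of $x^*$ and inside $X$. The provisional assumptions therefore hold for all $K$ by induction. Since $\|\hat s_k\|=O(e_k+D_k)$, the stated estimate follows. ■
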